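# Zeros of the working spectral density and asymptotic normality of the time-domain generalized least squares estimator of a mean or trend

Claude

*Autonomous unpublished manuscript*

**Abstract.** The incorrectly-specified time-domain generalized least squares estimator is known to be asymptotically normal when the working spectral density is positive and sufficiently regular. We study how far this requirement can be relaxed. For polynomial and trigonometric trends, and short-memory linear errors with a positive spectrum, the estimator standardized by its exact covariance is asymptotically normal for every working density that is positive almost everywhere. For the mean, with the same errors, suppose instead that the working density vanishes on a fraction $\kappa$ of the frequencies. Then no innovation asymptotically carries more than a fraction $2\kappa/3$ of the variance. For independent errors and each $\kappa\in(0,1)$, an infinitely differentiable density attains this bound along a subsequence, and asymptotic normality then fails for all non-normal i.i.d. errors with finite variance. When $\kappa=0$, convergence can be arbitrarily slow, both for smooth densities with a single zero and for densities bounded away from zero.

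## 1 Introduction

Consider observations
$$Y_t=\mathbf x_t^\top\boldsymbol\beta+U_t,\qquad U_t=\sum_{i=-\infty}^{\infty}\theta_iE_{t-i},\qquad t=1,\dots,T,$$
where the $\mathbf x_t\in\mathbb R^d$ are deterministic and the $\theta_i$ are real. The innovations $E_t$ are independent, with mean zero and variance $\sigma^2\in(0,\infty)$. With $\iota=\sqrt{-1}$ and $\Theta(\omega)=\sum_i\theta_ie^{-\iota i\omega}$, the errors have the spectral density function (SDF) $f_u=\sigma^2|\Theta|^2/(2\pi)$. By an SDF we mean any even, non-negative, $2\pi$-periodic function with a finite and positive integral over a period.

An analyst who does not know $f_u$ selects a working SDF $f_v$. Let $\eta_k=\int_{-\pi}^{\pi}e^{\iota k\omega}f_v(\omega)\,d\omega$, and let $\boldsymbol\Lambda_T=(\eta_{j-k})$ be the resulting $T\times T$ matrix, which is always positive definite. If $\mathbf X_T$ has rows $\mathbf x_t^\top$ and $\mathbf y_T$ has entries $Y_t$, then the time-domain incorrectly-specified generalized least squares (IGLS) estimator is
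$$\tilde{\boldsymbol\beta}_T(f_v)=\left(\mathbf X_T^\top\boldsymbol\Lambda_T^{-1}\mathbf X_T\right)^{-1}\mathbf X_T^\top\boldsymbol\Lambda_T^{-1}\mathbf y_T .$$
We denote its covariance matrix by $\mathbf V_T$.

Extending a theorem of Amemiya (1973), Nguyen (2019) studied this estimator under the Grenander conditions on the regressors and the four conditions below.

- **[Main1]** $\sum_i|\theta_i|<\infty$, and $\Theta$ has no zeros.
- **[Main2]** The variables $E_t^2$ are uniformly integrable.
- **[Main3]** $f_v$ is continuous and everywhere positive.
- **[Main4]** $\sum_{k\ge1}k|\eta_k|<\infty$.

He proved that it has the same normal limit as the frequency-domain estimator of Hannan (1973). The proof uses [Main3] and [Main4] to bound the row sums of $\boldsymbol\Lambda_T^{-1}$, so that no single innovation can dominate.

The comparison with Hannan's estimator raises a question. In the *location model*, where $d=1$ and $x_t=1$, the frequency-domain estimator is the sample mean whenever it is defined. Its normality thus needs no regularity of $f_v$. The time-domain estimator depends on $f_v$ at every frequency. How much of [Main3] and [Main4] does it need?

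We answer this in terms of the proportion $\kappa$ of frequencies at which $f_v$ vanishes.

1. If $\kappa=0$, nothing more is needed. Under [Main1] and [Main2], $\mathbf V_T^{-1/2}(\tilde{\boldsymbol\beta}_T-\boldsymbol\beta)$ is asymptotically standard normal for every polynomial-trigonometric trend. The SDF $f_v$ may have arbitrary zeros, jumps and integrable poles (Theorem 1 and Corollary 1).
2. In the location model under [Main1], the largest share of the variance due to one innovation has upper limit at most $2\kappa/3$ (Theorem 2).
3. For independent errors, the upper limit equals $2\kappa/3$ for some infinitely differentiable $f_v$, whatever the value of $\kappa\in(0,1)$ (Theorem 3). Normality can therefore fail under [Main1], [Main2] and [Main4], although $f_v$ is positive near the origin and vanishes only on a set of arbitrarily small measure.
4. There is no rate in the first statement, even for the mean of i.i.d. data. This is so for smooth $f_v$ with one zero, and also for $f_v\ge1$ (Theorems 3 and 4, and Corollary 2).

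We now place these results among earlier ones. The link between the best linear unbiased estimator (BLUE) of a mean and orthogonal polynomials on the unit circle is classical (Grenander and Szegő, 1958, Ch. 11). It has mainly been used to compute variances. Variance results for irregular spectra appear in Adenstedt (1974) and Yajima (1991), and for IGLS (or pseudo-best) estimators in Ibragimov and Rozanov (1978, Ch. VII). Ginovyan (2026) gives a recent survey. Dahlhaus (1995) and Robinson and Hidalgo (1997) treat weighted estimators under long memory, with structural conditions on the spectrum.

The closest model for our first result is the theorem of Ibragimov (see Ibragimov and Linnik, 1971, Thm. 18.6.5). It states that the standardized partial sums of any linear process with i.i.d. finite-variance innovations are asymptotically normal when their variance diverges. Peligrad and Utev (2006) extended it to dependent innovations, and Abadir et al. (2014) to sums whose weights obey explicit conditions. Like these authors, we work with the largest coefficient of an innovation. The difficulty here is that the weights are known only through the inverse of an arbitrary Toeplitz matrix.

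The constant $2/3$ comes from an inequality for polynomials with all zeros on the unit circle. Coefficient and norm inequalities for this class were obtained by Saff and Sheil-Small (1974), O'Hara and Rodriguez (1974), and Zhang (2026). The unweighted case of our Lemma 3 is close in kind to those results, and we claim no priority for it. Our application requires the weighted, local form. In the examples, we prescribe a polynomial $p$ and pass to the Bernstein–Szegő density $|p|^{-2}$. This device, like the use of fractional powers of $1-z$, is familiar from work on Steklov's problem (Aptekarev et al., 2016).

Section 2 contains the theorems and their proofs. Section 3 discusses the assumptions and the scope of the examples. The classical facts that we use are collected in the Appendix.

## 2 Main results

Put $n=T-1$, $z=e^{\iota\omega}$ and $dm=d\omega/(2\pi)$ on $[-\pi,\pi]$, and let $\|\cdot\|_p$ be the norm of $L^p(m)$. Thus $\kappa=m\{f_v=0\}$. For a real polynomial $p$, we write $\bar p(z)=p(1/z)$. Let $\Phi_n$ and $\varphi_n$ be the monic and the orthonormal polynomials of degree $n$ in $L^2(f_v\,dm)$. They are real, and we set $\Phi_n^*=z^n\bar\Phi_n$ and $\varphi_n^*=z^n\bar\varphi_n$. The letter $C$ denotes constants that may change from line to line.

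Our positive result uses three conditions.

- **[Trend]** There is a real polynomial $q(z)=\sum_{k=0}^dq_kz^k$ of degree $d$, with all zeros on the unit circle, such that the coordinates of $\{\mathbf x_t\}$ form a basis of the real solutions of $\sum_kq_kx_{t-k}=0$.
- **[Pos]** $0<\sum_i\theta_i^2<\infty$, and $f_v>0$ almost everywhere.
- **[Div]** For each zero $e^{\iota\lambda}$ of $q$ and each $\delta>0$,
$$\int_{\lambda-\delta}^{\lambda+\delta}\frac{f_u(\omega)}{f_v(\omega)}\,\frac{d\omega}{(\omega-\lambda)^2}=\infty .$$

Condition [Trend] describes the regressors $t^r\cos\lambda t$ and $t^r\sin\lambda t$, with all lower powers of $t$ included. The location model has $q=1-z$. We shall see that [Div] follows from [Main1].

Call a non-zero real polynomial $w=\sum_{k=0}^nw_kz^k$ a *weight polynomial* if $\boldsymbol\Lambda_T(w_0,\dots,w_n)^\top$ lies in the column space of $\mathbf X_T$. Every non-zero linear combination of the coordinates of $\tilde{\boldsymbol\beta}_T-\boldsymbol\beta$ has the form
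$$\sum_{k=0}^nw_kU_{k+1}=\sum_{j=-\infty}^{\infty}a_jE_{j+1},\qquad a_j=\int\Theta wz^{-j}\,dm, \tag{1}$$
for a weight polynomial $w$. The largest share of its variance due to one innovation is
$$\mathcal M(w)=\frac{\sup_ja_j^2}{\sum_ja_j^2}\le\frac{\|\Theta w\|_1^2}{\|\Theta w\|_2^2}. \tag{2}$$
The entries of $\boldsymbol\Lambda_T(w_0,\dots,w_n)^\top$ are $2\pi\int wz^{-j}f_v\,dm$. Hence, under [Trend] and for $n\ge d$, the polynomial $w$ is a weight polynomial exactly when
$$\int qw\,z^{-j}f_v\,dm=0,\qquad d\le j\le n. \tag{3}$$

**Lemma 1.** *Under [Trend], [Pos] and [Div], every sequence of weight polynomials satisfies $\mathcal M(w)\to0$ as $T\to\infty$.*

*Proof.* The polynomials of degree at most $n+d$ that are orthogonal to $z^d,\dots,z^n$ form a space of dimension $2d$. This space contains $z^k\varphi_n$ for $1\le k\le d$, and $z^k\varphi_n^*$ for $0\le k<d$. These $2d$ polynomials are linearly independent when $n\ge d$, since $z\varphi_n$ and $\varphi_n^*$ have no common zero, by Lemma 5(a). So (3) gives
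$$qw=zA_n\varphi_n+B_n\varphi_n^*,\qquad \deg A_n,\ \deg B_n<d .$$
Rescale $w$ so that $\|A_n\|_2^2+\|B_n\|_2^2=1$. It is enough to treat subsequences along which $A_n\to A$ and $B_n\to B$.

The function $h=|\Theta|^2/(f_v|q|^2)$ is finite almost everywhere, and
$$|\Theta w|^2=h\,\left|zA_n\frac{\varphi_n}{\varphi_n^*}+B_n\right|^2\,|\varphi_n|^2f_v .$$
By Lemma 5(c), $|\varphi_n|^2f_v\to1$ in $L^1$, while the unimodular functions $\varphi_n/\varphi_n^*$ tend weakly to zero. For each fixed $H$, it follows that
$$\int_{\{h\le H\}}|\Theta w|^2\,dm\longrightarrow\int_{\{h\le H\}}h\,(|A|^2+|B|^2)\,dm. \tag{4}$$

At least one of $A$ and $B$ is non-zero, and both have degree less than $d$. Thus $A/q$ or $B/q$ has a pole at a zero of $q$. By [Div], the right-hand side of (4) diverges as $H\to\infty$, and so $\|\Theta w\|_2\to\infty$. On the other hand, (4) and the Cauchy–Schwarz inequality give
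$$\|\Theta w\|_1\le C_H+m\{h>H\}^{1/2}\,\|\Theta w\|_2 .$$
By (2), $\limsup\mathcal M(w)\le m\{h>H\}$, which tends to zero as $H\to\infty$. ∎

**Theorem 1.** *Under [Trend], [Pos], [Div] and [Main2],*
$$\mathbf V_T^{-1/2}\left(\tilde{\boldsymbol\beta}_T(f_v)-\boldsymbol\beta\right)\overset{\mathcal L}{\longrightarrow}\mathrm N(\mathbf 0,\mathbf I_d). \tag{5}$$

*Proof.* For $T\ge d$, the matrix $\mathbf X_T$ has rank $d$ and the errors have a positive definite covariance matrix, so $\mathbf V_T$ is invertible. The inner product of the left-hand side of (5) with a unit vector has the form (1) and has variance one. It is asymptotically standard normal by Lemmas 1 and 6(a). The Cramér–Wold device gives (5). ∎

**Corollary 1.** *Assume [Trend], [Pos] and [Main2]. Then (5) holds if $f_v=f_u$. It also holds if $f_u$ is bounded away from zero near the zeros of $q$, and in particular under [Main1].*

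*Proof.* If $f_v=f_u$, then [Div] is immediate. In the other case, let $I$ be a small interval around $\lambda$. Then
$$\infty=\left(\int_I\frac{d\omega}{|\omega-\lambda|}\right)^2\le\int_If_v\,d\omega\int_I\frac{d\omega}{f_v(\omega)(\omega-\lambda)^2}.$$
Since $f_v$ is integrable, [Div] follows. ∎

For the rest of this section we work in the location model, and we allow $\kappa>0$. The weight polynomial is now unique up to a scalar factor, and we write $M_T(f_v)=\mathcal M(w)$.

**Lemma 2.** *Let $n\ge1$.*

*(a) For every SDF $f_v$, the polynomial $w=(\Phi_n^*-z\Phi_n)/(1-z)$ is a weight polynomial. It satisfies $w_0=1$ and $w_k=w_{n-k}$, and its $n$ zeros lie on the unit circle.*

*(b) Let $p$ be a real polynomial of degree at most $n$ with no zeros in the closed unit disc. Then $(p-z^{n+1}\bar p)/(1-z)$ is a weight polynomial for $f_v=|p|^{-2}$.*

*Proof.* Both numerators vanish at $z=1$ and not at $z=0$. In (a), the numerator is orthogonal to $z,\dots,z^n$, which is (3). It changes sign when its coefficients are reversed, which gives the symmetry of $w$. Its zeros solve $z\Phi_n/\Phi_n^*=1$. By Lemma 5(a), this ratio is a non-constant finite Blaschke product, so the solutions lie on the circle.

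In (b), the numerator multiplied by $f_v$ equals $1/\bar p-z^{n+1}/p$. Its Fourier coefficients of orders $1,\dots,n$ vanish, which is again (3). ∎

By part (a), $e^{-\iota n\omega/2}w(e^{\iota\omega})$ has the form
$$\tau(\omega)=\tau_0\prod_{j=1}^n\sin\frac{\omega-\omega_j}2,\qquad \tau_0\in\mathbb R\setminus\{0\},\quad\omega_j\in\mathbb R. \tag{6}$$
The next lemma shows that, for large $n$, such a function stays a definite distance from each non-zero constant on every interval.

**Lemma 3.** *There is an absolute constant $C_0$ with the following property. If $\tau$ has the form (6), $c\in\mathbb R$, and $\rho\ge0$ is smooth with compact support in $(-\pi,\pi)$, then*
$$\int\rho\left(\tau^2-3c\tau+\tfrac32c^2\right)dm\ge-C_0\,c^2n^{-1/2}\|\rho'\|_1 .$$
*When $n$ is even, this also holds for $\rho\equiv1$.*

*Proof.* The case $c=0$ is trivial. Otherwise, dividing $\tau$ by $c$, we may take $c=1$.

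*Step 1: a minorant.* The map $\xi=(1+\zeta)^2/(2\zeta)$ takes $0<|\zeta|<1$ conformally onto $\mathbb C\setminus[0,2]$. Define $\Psi(\xi)=\zeta^2/2-\zeta$. This function is bounded and vanishes at infinity, and its real part extends continuously to $\mathbb C$. We claim that
$$\xi^2-3\xi+\tfrac32\ge\operatorname{Re}\Psi(\xi),\qquad\xi\in\mathbb R. \tag{7}$$
The left-hand side equals $(\zeta^2+\zeta^{-2})/4-(\zeta+\zeta^{-1})/2$. For $\xi\in[0,2]$, we have $|\zeta|=1$ and the two sides agree. For other real $\xi$, the number $\zeta$ is real and the difference is $(1-\zeta^2)(1-\zeta)^2/(4\zeta^2)\ge0$.

Next, $|\operatorname{Im}\Psi|\le2|\operatorname{Im}\zeta|\le2\min(|1+\zeta|,|\zeta|)$. Since $|1+\zeta|^2\le2|\xi|$ and $|\zeta|\le\min(1,2/|\xi|)$, we obtain
$$|\operatorname{Im}\Psi(\xi)|\le C\min\left(|\xi|,|\xi|^{-1}\right)^{1/2}. \tag{8}$$
The point $s=1+\cos\vartheta$, with $0<\vartheta<\pi$, approached from above, corresponds to $\zeta=e^{-\iota\vartheta}$. There, $\operatorname{Im}\Psi=\sin\vartheta\,(1-\cos\vartheta)=s^{1/2}(2-s)^{3/2}$. Cauchy's formula therefore yields
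$$\Psi(\xi)=\int_0^2\frac{s}{s-\xi}\,\nu(ds),\qquad\nu(ds)=\pi^{-1}s^{-1/2}(2-s)^{3/2}\,ds. \tag{9}$$

*Step 2: smoothing.* For $0<\delta<1/2$, let $k_\delta$ be a smooth probability density on $\mathbb C$, supported in $|\gamma-1|\le\delta$. With $dA$ denoting area, put
$$\Psi_\delta(\xi)=\int\Psi(\xi/\gamma)\,k_\delta(\gamma)\,dA(\gamma).$$
This function is smooth on $\mathbb C\setminus\{0\}$ and vanishes at infinity. It satisfies (8) with a constant independent of $\delta$. Its real part is continuous on $\mathbb C$ and converges boundedly to $\operatorname{Re}\Psi$ as $\delta\to0$.

By (9), $\Psi_\delta(\xi)=\int W(W-\xi)^{-1}\phi(W)\,dA(W)$, where $\phi(W)=\int s^{-2}k_\delta(W/s)\,\nu(ds)\ge0$. Consequently,
$$\bar\partial\Psi_\delta(\xi)=-\pi\xi\,\phi(\xi),\qquad\xi\ne0. \tag{10}$$

*Step 3: passing to the upper half-plane.* The entire function $\tau$ has no zeros $x+\iota y$ with $y>0$. At such points,
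$$\partial_y\log|\tau|=\frac12\sum_{j=1}^n\frac{\sinh y}{\cosh y-\cos(x-\omega_j)}\ge\frac n2\tanh\frac y2. \tag{11}$$
Let $\Gamma=\Psi_\delta\circ\tau$. From (10), (11) and the identity $\operatorname{Im}(\tau\overline{\tau'})=|\tau|^2\partial_y\log|\tau|$, we get
$$\partial_y\operatorname{Re}\Gamma+\partial_x\operatorname{Im}\Gamma=2\operatorname{Im}\bar\partial\Gamma=-2\pi\,\phi(\tau)\operatorname{Im}(\tau\overline{\tau'})\le0 .$$
Multiply by $\rho(x)$ and integrate over $x\in(-\pi,\pi)$ and $y\in(y_0,y_1)$. Integration by parts in $x$ gives no boundary terms, by compact support or, for even $n$ and $\rho\equiv1$, by periodicity. Let $y_0\to0$ and $y_1\to\infty$. Since $\Gamma\to0$ uniformly as $y\to\infty$,
$$\int\rho\,\operatorname{Re}\Psi_\delta(\tau)\,dm\ge-\|\rho'\|_1\sup_x\int_0^\infty|\operatorname{Im}\Gamma(x+\iota y)|\,dy .$$

The range $y\le n^{-1/2}$ contributes at most $Cn^{-1/2}$ to the last integral. On the remaining range, (11) shows that $u=\log|\tau(x+\iota y)|$ increases in $y$ at rate at least $\sqrt n/5$. By (8), that range contributes at most $Cn^{-1/2}\int_{\mathbb R}e^{-|u|/2}\,du$. It remains to let $\delta\to0$ and apply (7). ∎

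**Theorem 2.** *In the location model, let $f_v$ be any SDF and let $\kappa=m\{f_v=0\}$.*

*(a) If $U_t=E_t$, then $M_T(f_v)\le2/3$ for every $T\ge2$.*

*(b) Under [Main1], $\limsup_{T\to\infty}M_T(f_v)\le2\kappa/3$.*

*Proof.* Take $w$ from Lemma 2(a).

(a) Here $a_j=w_j$. If $j\ne n/2$, then symmetry gives $w_j^2\le\|w\|_2^2/2$. If $j=n/2$, apply Lemma 3 with $\tau=z^{-n/2}w$, $\rho\equiv1$ and $c=\int\tau\,dm=w_{n/2}$. The result is $\frac32w_{n/2}^2\le\|w\|_2^2$.

(b) The case $\kappa=0$ follows from Lemma 1 and the proof of Corollary 1. Suppose that $\kappa>0$, and write $K=\{f_v=0\}$. By Lemma 5(b),
$$\int|1-z|^2|w|^2f_v\,dm\le4\int|\Phi_n|^2f_v\,dm\to0 .$$
Thus $w\to0$ in measure outside $K$. Also, $\|\Theta w\|_2\ge\min|\Theta|>0$, because $w_0=1$. The real functions $\tau_n=e^{-\iota n\omega/2}w/\|\Theta w\|_2$ are therefore bounded in $L^2$ and tend to zero in measure outside $K$. Hence $\int_{K^c}|\tau_n|\,dm\to0$.

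Let $j_n$ maximize $|a_j|$, and put $k_n=n/2-j_n$. As the $a_j$ are real,
$$M_T(f_v)^{1/2}=\left|\int_K\tau_n\operatorname{Re}\left(\Theta e^{\iota k_n\omega}\right)dm\right|+o(1). \tag{12}$$
By passing to subsequences, we may assume that $\tau_n$ converges weakly in $L^2$ to some $g$, and that either $|k_n|\to\infty$ or $k_n$ is constant.

In the first case, we use $\|\Theta\tau_n\|_2=1$, the Cauchy–Schwarz inequality and the Riemann–Lebesgue lemma to obtain
$$M_T(f_v)\le\int_K\frac{\left[\operatorname{Re}(\Theta e^{\iota k_n\omega})\right]^2}{|\Theta|^2}\,dm+o(1)=\frac\kappa2+o(1).$$

In the second case, (12) gives $\lim M_T(f_v)\le\kappa\int|\Theta|^2g^2\,dm$. We must show that this integral is at most $2/3$. Let $c$ be a real step function, equal to $c_i$ on the interval $I_i$ of a finite partition. Let $\rho_i$ be smooth and compactly supported inside $I_i$, with $0\le\rho_i\le|\Theta|^2$. Lemma 3 gives
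$$1\ge\sum_i\int\rho_i\tau_n^2\,dm\ge\sum_i\int\rho_i\left(3c_i\tau_n-\tfrac32c_i^2\right)dm-O(n^{-1/2}).$$
Let $n\to\infty$, then let each $\rho_i$ approach $|\Theta|^2$ on $I_i$, and finally let $c\to g$ in $L^2$. We find that $1\ge\frac32\int|\Theta|^2g^2\,dm$, as required. ∎

We turn to lower bounds, for which we take $U_t=E_t$. Fix a non-empty, closed, symmetric and nowhere dense set $K$ of frequencies, with $0\notin K$. To obtain smooth examples we need one more condition.

- **[Gap]** There are $c_0>0$ and $\gamma_0\ge1$ such that every arc $I$ contains an arc of length at least $c_0|I|^{\gamma_0}$ that does not meet $K$.

Let $\mathcal D$ be the set of smooth, even, non-negative functions on the circle that vanish near $K$. Call $F\in\mathcal D$ *admissible* if $F(0)>0$, if $F^\alpha$ is smooth for every $\alpha>0$, and if the zero set of $F$ is a finite union of closed arcs.

**Lemma 4.** *Let $F$ be admissible and let $k\in\mathbb N$. There are $g_N\in\mathcal D$ with $\|g_N\|_1\to0$ and*
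$$\liminf_{N\to\infty}M_{4N+1}(F+g_N)>\tfrac23\,m(K).$$
*Under [Gap], we can also arrange that $\|g_N\|_{C^k}\to0$.*

*Proof.* Let $J=\{F=0\}$. Since $J$ is a neighbourhood of the closed nowhere dense set $K$, we have $m(J)>m(K)$. Choose a smooth even $\chi\ge0$, supported in $J$ and with $\max\chi<1$, so close to the indicator of $J$ in $L^2$ that
$$\frac{4\left(\int\chi\,dm\right)^2}{2m(J)+4\int\chi^2\,dm}>\frac23\,m(K). \tag{13}$$
Put $n=4N$ and $\epsilon=N^{-R}$, where $R\ge2$ is fixed. Under [Gap], take $R>3\gamma_0(k+1)$. A quantity is called *negligible* if it is $O(N^{-l})$ for every $l$.

*Step 1: a spectral factor.* Choose a smooth, positive, even function $\psi$ that equals $|1-z|^{-2}$ on $J$, and put $G=F+\epsilon\psi$. Writing $F=(F^{1/l})^l$ shows that $|F^{(j)}|\le CF^{1-j/l}$ for all integers $l>j$. Hence $|G^{(j)}|\le C_{j,\alpha}\epsilon^{-\alpha}G$ for all $j$ and all $\alpha>0$. It follows that each $C^j$ norm of $\log G$ is $O(\epsilon^{-\alpha})$ for every $\alpha>0$. The same holds for its conjugate function, since conjugation is bounded from $C^{j+1}$ to $C^j$.

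Let $Q$ be the outer function with $|Q|^{-2}=G$ on the circle and $Q(0)>0$. It has real Taylor coefficients, it has no zeros in the closed disc, and
$$|\partial_\omega^jQ|\le C_{j,\alpha}\,\epsilon^{-\alpha}|Q|. \tag{14}$$
Since $|Q|\le C\epsilon^{-1/2}$, every $C^j$ norm of $Q$ is $O(\epsilon^{-1})$. So $\|Q-Q_N\|_{C^1}$ is negligible, where $Q_N$ is the Taylor polynomial of degree $N$. Likewise, $\|\chi-\chi_N\|_\infty$ is negligible, where $\chi_N$ is the Fourier partial sum of order $N$.

*Step 2: a modulation.* Define the real polynomial
$$p=Q_N+\epsilon^{-1/2}z^{2N}(1-z)\chi_N ,$$
whose degree is at most $3N+1\le n$. On $J$, we have $|Q|=\epsilon^{-1/2}|1-z|$. Therefore $p=Q(1+s)$ on the circle, up to a negligible error, where $|s|=\chi$. Because $|Q|$ is bounded below and $\max\chi<1$, Rouché's theorem shows that $p$ has no zeros in the closed disc when $N$ is large.

Moreover, $s=0$ wherever $F\ne0$. Thus $|p|^{-2}$ differs negligibly from $F+\epsilon\psi|1+s|^{-2}$. We can therefore write
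$$|p|^{-2}=F+\epsilon b,\qquad C^{-1}\le b\le C, \tag{15}$$
where $b$ is even and $C$ does not depend on $N$.

*Step 3: the weights.* Put $r=(Q_N-Q_N(1))/(1-z)$. By Lemma 2(b), a weight polynomial for (15) is
$$w=Q_N(1)\sum_{j=0}^nz^j+r+2\epsilon^{-1/2}z^{2N}\chi_N+z^n\bar r .$$
As $F(0)>0$, we have $Q_N(1)=O(1)$, so the first term has squared norm $O(N)=o(\epsilon^{-1})$. The other three terms have their frequencies in the disjoint ranges $[0,N-1]$, $[N,3N]$ and $[3N+1,4N]$.

On a fixed small neighbourhood of $\omega=0$, (14) gives $r=O(\epsilon^{-1/4})$. Elsewhere, $\epsilon|r|^2$ is bounded and converges pointwise to the indicator of $J$. Consequently,
$$\epsilon\|w\|_2^2\to2m(J)+4\int\chi^2\,dm,\qquad\epsilon^{1/2}w_{2N}\to2\int\chi\,dm .$$
So $w_{2N}^2/\|w\|_2^2$ converges to the left-hand side of (13).

*Step 4: moving the added mass off $K$.* Divide $[0,\pi]$ into $N^3$ equal intervals. On each, replace $b$ by a smooth non-negative bump with the same integral, supported in the interior of the interval and away from $K$. Extend the result evenly to obtain $\tilde b\in\mathcal D$, and put $g_N=\epsilon\tilde b$. Then $\|g_N\|_1=O(\epsilon)$. Under [Gap], we can use rescaled copies of one bump, with widths of order $N^{-3\gamma_0}$. This gives $\|g_N\|_{C^k}=O(\epsilon N^{3\gamma_0(k+1)})\to0$.

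No mass has moved farther than $\pi N^{-3}$. The Fourier coefficients of $\tilde b-b$ of order at most $n$ are thus $O(N^{-2})$. Let $\boldsymbol\Lambda$ and $\tilde{\boldsymbol\Lambda}$ be the working matrices of $F+\epsilon b$ and $F+g_N$. Then $\|\tilde{\boldsymbol\Lambda}-\boldsymbol\Lambda\|_{\rm op}=O(\epsilon/N)$. By (15), the eigenvalues of $\boldsymbol\Lambda$ are at least $\epsilon/C$, so $\|\tilde{\boldsymbol\Lambda}^{-1}\|_{\rm op}=O(1/\epsilon)$.

Identify polynomials with their coefficient vectors. Then $\tilde w=\tilde{\boldsymbol\Lambda}^{-1}\boldsymbol\Lambda w$ is a weight polynomial for $F+g_N$, and $\|\tilde w-w\|_2=O(N^{-1})\|w\|_2$. Hence $\tilde w_{2N}^2/\|\tilde w\|_2^2$ also converges to the left-hand side of (13). ∎

**Theorem 3.** *Consider the location model with $U_t=E_t$. Let $K$ be non-empty, closed, symmetric and nowhere dense, with $0\notin K$, and let $\varepsilon_T\to0$. There is an SDF $f_v$, whose zero set is $K$ up to a null set, such that*
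$$M_T(f_v)>\tfrac23\,m(K)+\varepsilon_T\quad\text{for infinitely many }T. \tag{16}$$
*In particular, $\limsup_TM_T(f_v)=2\kappa/3$. Under [Gap], $f_v$ can be taken infinitely differentiable, with zero set exactly $K$.*

*Proof.* Let $\mathcal X$ be the closure of $\mathcal D$ in $L^1$ or, under [Gap], in $C^\infty$. In either case it is a complete metric space whose elements vanish on $K$.

The admissible functions are dense in $\mathcal X$. To see this, take $g\in\mathcal D$. Choose a smooth even $\chi_0$ with values in $[0,1]$ that equals one at the origin and on the support of $g$. Choose it so that its zero set is a finite union of closed arcs containing $K$ in its interior. Then $(g+\delta)\exp(1-1/\chi_0)$, taken as zero where $\chi_0=0$, is admissible and tends to $g$ as $\delta\downarrow0$.

Let $\mathcal G_i$ be the set of non-zero $f\in\mathcal X$ that satisfy the inequality in (16) for some $T\ge i$. It is open, because $M_T$ depends continuously on finitely many Fourier coefficients. It is dense by Lemma 4.

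In the $C^\infty$ case, let $\mathcal H_i$ consist of those $f$ that are positive at all points at distance at least $1/i$ from $K$. In the $L^1$ case, let it consist of those $f$ with $m\{f=0\}<m(K)+1/i$. These sets are open. In the $L^1$ case, this follows from $m\{g=0\}\le m\{f\le\delta\}+\|f-g\|_1/\delta$. They are dense, since we may add small multiples of elements of $\mathcal D$.

By Baire's theorem, some $f_v$ belongs to every $\mathcal G_i$ and every $\mathcal H_i$. The value of the upper limit follows from Theorem 2(b). ∎

With $K=\{\pi\}$, Theorem 3 shows that a single zero can make $M_T$ decay arbitrarily slowly. This can also happen when there are no zeros.

**Theorem 4.** *Consider the location model with $U_t=E_t$, and let $\varepsilon_T\to0$. There is an SDF $f_v\ge1$ such that $M_T(f_v)>\varepsilon_T$ for infinitely many $T$.*

*Proof.* Let $\mathcal X$ be the closed subset of $L^1$ formed by the even functions $f\ge1$. Consider functions $F=|a|^{-2}$, where $a$ is a real polynomial with no zeros in the closed disc, such that $\min F>1$ and $F(0)>4$. By the Weierstrass and Fejér–Riesz theorems, they are dense in $\mathcal X$. Fix such an $F$ and fix $\delta>0$. By Baire's theorem, as above, it suffices to find $f_N\in\mathcal X$, for all large $N$, with
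$$\|f_N-F\|_1<\delta,\qquad\liminf_{N\to\infty}M_{4N+1}(f_N)>0. \tag{17}$$

*Step 1: the construction.* For a large constant $\mu$, let
$$b(z)=\frac1{1+\mu(1-z)^{3/4}}=\sum_{k\ge0}b_kz^k .$$
The Taylor coefficients of $1-(1-z)^{3/4}$ are non-negative. A geometric expansion then shows that $b_k\ge0$ and $\sum_kb_k=1$. The tails $r_k=\sum_{j>k}b_j$ have the generating function $\mu(1-z)^{-1/4}b(z)$, which lies in the Hardy space $H^2$. Hence $\sum_kr_k^2<\infty$ and, by monotonicity, $N^{1/2}r_N\to0$.

Put $B=(1-N^{-1/2})\sum_{k\le N}b_kz^k$. On the circle,
$$|B|\le\min\left(1-N^{-1/2},\ 1-r_N,\ |b|+r_N\right).$$
In particular, $1-|B|\ge(1-|b|)/2$. Since $\operatorname{Re}(1-z)^{3/4}\ge|\omega|^{3/4}/C$, we also have $|b|/(1-|b|)\le C\mu^{-1}|\omega|^{-3/4}$. Together these give
$$\frac{|B|}{1-|B|}\le\min\left(N^{1/2},\ C\mu^{-1}|\omega|^{-3/4}+N^{1/2}r_N\right), \tag{18}$$
with an absolute constant $C$.

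For $N>\deg a$ and $n=4N$, define
$$p=a+z^n\bar a\bar B=a(1+s),\qquad f_N=|p|^{-2}=F\,|1+s|^{-2}.$$
The function $s$ is analytic on the closed disc and vanishes to order greater than $2N$ at the origin. On the circle, $|s|=|B|<1$. Thus $p$ has no zeros in the closed disc.

*Step 2: the weights.* Lemma 2(b) gives the weight polynomial $w=(P-z^{n+1}\bar P)/(1-z)$, where $P=a(1-zB)$ has degree at most $2N$. So $w_0,\dots,w_{2N}$ are the first Taylor coefficients of $a(1-zB)/(1-z)$. For $k\ge1$, the $k$th coefficient of $(1-zB)/(1-z)$ lies between $0$ and $N^{-1/2}+r_{\min(k-1,N)}$. The sum of the squares of these numbers over $k\le2N$ is bounded in $N$. By the symmetry of $w$, the norm $\|w\|_2$ is bounded. Since $w_0=a(0)\ne0$, the second part of (17) holds for each $\mu$.

*Step 3: the approximation.* We have $f_N\ge F/(1+|B|)^2$. This exceeds one on a fixed neighbourhood of the origin, where $F>4$. By (18), it exceeds one elsewhere too, if first $\mu$ and then $N$ are large. So $f_N\in\mathcal X$.

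Next,
$$|f_N-F|\le3F\,\frac{|B|}{1-|B|}\,\varsigma,\qquad\varsigma=\frac{1-|s|^2}{|1+s|^2}=\operatorname{Re}\frac{1-s}{1+s}.$$
The function $\varsigma\ge0$ has mean one, and its Fourier coefficients of orders $1,\dots,2N$ vanish. Its integral against any translate of the Fejér kernel of order $N$ is therefore one. It follows that $\int_I\varsigma\,dm\le C/N$ for every arc $I$ of length $1/N$.

Sum over such arcs, using the first bound in (18) for $|\omega|\le1/N$ and the second bound elsewhere. We obtain
$$\|f_N-F\|_1\le C\,\|F\|_\infty\left(N^{-1/2}+\mu^{-1}+N^{1/2}r_N\right).$$
This is less than $\delta$ if first $\mu$ and then $N$ are large. ∎

Let $\Delta_T$ be the Kolmogorov distance between the law of $V_T^{-1/2}(\tilde\beta_T-\beta)$ and $\mathrm N(0,1)$.

**Corollary 2.** *In the location model, let $U_t=E_t$ be i.i.d. and not normal.*

*(a) For each $\kappa\in(0,1)$, there is an infinitely differentiable SDF $f_v$, with $f_v(0)>0$ and $m\{f_v=0\}=\kappa$, such that no centring and scaling of $\tilde\beta_T(f_v)$ converges to a non-degenerate normal law. This $f_v$ does not depend on the law of $E_t$.*

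*(b) For each sequence $\delta_T\to0$, there is an SDF $f_v$ such that $\Delta_T\to0$, but $\Delta_T>\delta_T$ for infinitely many $T$. One may take $f_v$ infinitely differentiable with its only zero at $\pi$. Alternatively, one may take $f_v\ge1$.*

*Proof.* (a) For $s>0$, remove from the circle the open arcs of radius $s4^{-k}$ centred at $2\pi j2^{-k}$, for all $k\ge0$ and all integers $j$. The remaining set $K_s$ is closed, symmetric and nowhere dense. It omits the origin and satisfies [Gap] with $\gamma_0=2$. Its measure is continuous in $s$, tends to one as $s\to0$, and is zero for large $s$. Choose $s$ with $m(K_s)=\kappa$, and apply Theorem 3. By Lemma 6(b), the standardized estimator has a subsequential limit that is neither degenerate nor normal. The convergence of types theorem completes the proof.

(b) With $\varpi$ as in Lemma 6(b), choose $\varepsilon_T\to0$ so slowly that $\varpi(\varepsilon_T)>\delta_T$ for all large $T$. Apply Theorem 3 with $K=\{\pi\}$, or Theorem 4. In both cases $\Delta_T\to0$ by Corollary 1. ∎

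## 3 Discussions and remarks

### 3.1 Notes on the assumptions of Theorem 1

For constant $f_v$, the estimator in the location model is the sample mean. The variance of $\sum_{t\le T}U_t$ is at most $\int f_u(\omega)\sin^{-2}(\omega/2)\,d\omega$, so its divergence implies [Div]. Theorem 1 thus contains Ibragimov's theorem. The example $U_t=E_t-E_{t-1}$, whose partial sums telescope, shows that [Div] cannot be omitted. The case $f_v=f_u$ of Corollary 1 gives the normality of the BLUE of a trend for every linear process that satisfies [Main2] and has an almost everywhere positive SDF, whatever its memory.

Condition [Trend] cannot be replaced by the Grenander conditions. The sequence $\eta_k=(1+|k|)^{-1/4}$ is strictly convex for $k\ge0$, so it has an SDF that is bounded away from zero. The regressor $x_t=t^{-1/4}$ satisfies the Grenander conditions and is the first column of $\boldsymbol\Lambda_T$. Hence $\tilde\beta_T=Y_1$ for every $T$.

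### 3.2 The standardization and the frequency-domain estimator

Once [Main3] is dropped, $\mathbf V_T$ need not have the spectral limit used by Amemiya (1973) and Nguyen (2019). Take the location model with $U_t=E_t$ and $f_v=|1+z|^2$. For odd $T$, the weight of $Y_t$ is proportional to $1-(-1)^t$. For even $T$, it is proportional to $1-(-1)^t(1-2t/(T+1))$. So $TV_T$ tends to $2\sigma^2$ along odd $T$ and to $4\sigma^2/3$ along even $T$, whereas the value for the sample mean is $\sigma^2$. Here (5) holds, but $\sqrt T(\tilde\beta_T-\beta)$ has no limit law. This is why Theorem 1 uses the exact covariance.

### 3.3 The scope of the examples

Under [Main3] and [Main4], the row-sum bound of Nguyen (2019) gives $M_T=O(1/T)$ in the location model with independent errors. The smooth densities in Theorem 3 satisfy [Main4] and violate [Main3] only through their zeros. One zero can thus destroy every rate of convergence, and zeros on a set of positive measure can destroy normality.

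The finite-sample constant in Theorem 2(a) is also sharp. For $T=3$, a first-order autoregressive working model with parameter $\alpha$ gives weights proportional to $(1,1-\alpha,1)$, and $M_3\to2/3$ as $\alpha\to-1$.

Neither Theorem 1 nor Theorem 3 asserts consistency. The estimator in Theorem 4 is consistent. Indeed, its weights minimize the working variance among weights with sum one, so $f_v\ge1$ gives $2\pi V_T/\sigma^2\le T^{-2}\sum_{j,k=1}^T\eta_{j-k}\to0$.

Theorem 3 does not say that normality fails for every $f_v$ with $\kappa>0$. It says that no positive value of $\kappa$ guarantees normality. Finally, $f_v$ is fixed throughout, and we do not treat the estimation of $f_v$ or of $\mathbf V_T$.

## Appendix

We record here the classical results used in Section 2. References follow the statements.

**Lemma 5.** *Let $f_v$ be an SDF.*

*(a) The zeros of $\Phi_n$ lie in the open unit disc, and $\Phi_n^*$ is orthogonal to $z,\dots,z^n$. Moreover, $\Phi_{n+1}=z\Phi_n+\Phi_{n+1}(0)\Phi_n^*$.*

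*(b) $\int|\Phi_n|^2f_v\,dm\to\exp\int\log f_v\,dm$. In particular, the limit is zero if $\kappa>0$.*

*(c) If $f_v>0$ almost everywhere, then $\Phi_n(0)\to0$ and $\big\||\varphi_n|^2f_v-1\big\|_1\to0$. Furthermore, $\int g\,(\varphi_n/\varphi_n^*)\,dm\to0$ for every $g\in L^1$.*

*Proof of the last assertion.* Put $R_n=\varphi_n/\varphi_n^*$ and $c_n=\Phi_{n+1}(0)$. Part (a) gives $|R_n|\le1$ on the disc and $R_{n+1}=(zR_n+c_n)/(1+c_nzR_n)$. Since $c_n\to0$, we have $\limsup|R_n(z)|\le|z|\limsup|R_n(z)|$ for $|z|<1$. So $R_n\to0$ in the disc, and each Fourier coefficient of $R_n$ tends to zero. The claim follows on approximating $g$ by trigonometric polynomials. ∎

**Lemma 6.** *Let $Z_T=\sigma^{-1}\sum_ja_{T,j}E_j$, where $\sum_ja_{T,j}^2=1$.*

*(a) Under [Main2], if $\sup_ja_{T,j}^2\to0$, then $Z_T$ converges in law to $\mathrm N(0,1)$.*

*(b) Let the $E_j$ be i.i.d. and not normal. If $\limsup_T\sup_ja_{T,j}^2>0$, then a subsequence of $Z_T$ has a limit that is neither degenerate nor normal. Consequently, for each $s\in(0,1]$ there is $\varpi(s)>0$, depending only on $s$ and the law of $E_0$, such that $\sup_ja_{T,j}^2\ge s$ forces the Kolmogorov distance from $Z_T$ to $\mathrm N(0,1)$ to be at least $\varpi(s)$.*

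*Proof.* For (a), truncate the series with an error that tends to zero in mean square. The Lindeberg sum at level $\delta$ is at most
$$\sigma^{-2}\sup_t\mathbb E\left[E_t^2;\ |E_t|>\delta\sigma/\sup\nolimits_j|a_{T,j}|\right],$$
which tends to zero.

For (b), separate the term with the largest coefficient from the rest of the sum. The rest is tight. Along a subsequence, $Z_T$ therefore converges in law to $aE_0+Z$, where $a\ne0$ and $Z$ is independent of $E_0$. This limit is non-degenerate. By Cramér's theorem, a sum of two independent variables can be normal only if both are normal or constant, so the limit is not normal. The last claim follows by applying this to a sequence whose distances would otherwise tend to zero. ∎

Parts (a) and (b) of Lemma 5 go back to Szegő; see Simon (2005, Chs. 1 and 2). In part (c), the first limit is the theorem of Rakhmanov (1983), and the second is due to Máté et al. (1987); see also Simon (2005, Ch. 9). The theorems of Lindeberg and Cramér, and the convergence of types theorem, can be found in Feller (1971).

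## References

Abadir, K. M., Distaso, W., Giraitis, L., and Koul, H. L. (2014). Asymptotic normality for weighted sums of linear processes. *Econometric Theory*, 30, 252–284.

Adenstedt, R. K. (1974). On large-sample estimation for the mean of a stationary random sequence. *Annals of Statistics*, 2, 1095–1107.

Amemiya, T. (1973). Generalized least squares with an estimated autocovariance matrix. *Econometrica*, 41, 723–732.

Aptekarev, A., Denisov, S., and Tulyakov, D. (2016). On a problem by Steklov. *Journal of the American Mathematical Society*, 29, 1117–1165.

Dahlhaus, R. (1995). Efficient location and regression estimation for long range dependent regression models. *Annals of Statistics*, 23, 1029–1047.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.

Ginovyan, M. S. (2026). Asymptotic behavior of the variance of the BLUE for the mean of stationary processes. arXiv:2604.17705.

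Grenander, U. and Szegő, G. (1958). *Toeplitz Forms and Their Applications*. University of California Press.

Hannan, E. J. (1973). Central limit theorems for time series regression. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 26, 157–170.

Ibragimov, I. A. and Linnik, Yu. V. (1971). *Independent and Stationary Sequences of Random Variables*. Wolters-Noordhoff.

Ibragimov, I. A. and Rozanov, Y. A. (1978). *Gaussian Random Processes*. Springer.

Máté, A., Nevai, P., and Totik, V. (1987). Strong and weak convergence of orthogonal polynomials. *American Journal of Mathematics*, 109, 239–281.

Nguyen, H. D. (2019). Asymptotic normality of the time-domain generalized least squares estimator for linear regression models. arXiv:1902.03347.

O'Hara, P. J. and Rodriguez, R. S. (1974). Some properties of self-inversive polynomials. *Proceedings of the American Mathematical Society*, 44, 331–335.

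Peligrad, M. and Utev, S. (2006). Central limit theorem for stationary linear processes. *Annals of Probability*, 34, 1608–1622.

Rakhmanov, E. A. (1983). On the asymptotics of the ratio of orthogonal polynomials. II. *Mathematics of the USSR-Sbornik*, 46, 105–117.

Robinson, P. M. and Hidalgo, F. J. (1997). Time series regression with long-range dependence. *Annals of Statistics*, 25, 77–104.

Saff, E. B. and Sheil-Small, T. (1974). Coefficient and integral mean estimates for algebraic and trigonometric polynomials with restricted zeros. *Journal of the London Mathematical Society* (2), 9, 16–22.

Simon, B. (2005). *Orthogonal Polynomials on the Unit Circle*, Parts 1 and 2. American Mathematical Society.

Yajima, Y. (1991). Asymptotic properties of the LSE in a regression model with long-memory stationary errors. *Annals of Statistics*, 19, 158–177.

Zhang, T. (2026). Baernstein's quasi-norm monotonicity conjecture for polynomials with unimodular zero. arXiv:2610.02009.
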